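# Parametric and minimax rates for regression with mixed synchronous and asynchronous longitudinal covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some longitudinal covariates are measured with the response and others at different times, kernel weighting estimates the asynchronous coefficients at a rate no faster than $n^{2/5}$. The existing two-step method reaches $n^{1/2}$ only for the synchronous coefficients, and only if the two sets of covariates are uncorrelated. We show that repeated visits remove both limitations. We construct a closed-form estimator of all coefficients that is asymptotically normal at rate $n^{1/2}$. It allows correlated covariates, rough infinite-dimensional trajectories, measurement error and unknown discontinuous visit intensities. Under a nondegeneracy condition, a second step attains the semiparametric efficiency bound at Gaussian laws. If the error is uncorrelated only with the current covariates, and the asynchronous covariate is smooth and recorded exactly, we show that the minimax rate is $(n/\log n)^{1/2}$. If that covariate is measured only once per subject, $n^{2/5}$ cannot be improved.

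## 1 Introduction

In a linear model, the Frisch–Waugh–Lovell (FWL) theorem allows nuisance regressors to be removed by projection (Frisch and Waugh, 1933; Lovell, 1963). The projection requires all variables to be recorded together. What can be done if one covariate is never recorded at the same time as the response? Must the parametric rate be given up? Which features of the study decide the best rate?

Such data are called asynchronous. They are common in electronic health records, where laboratory tests and clinical assessments follow different schedules, and in studies of Alzheimer's disease, where cognitive scores and brain images are obtained on different dates. Usually some covariates are recorded with the response and others are not.

Xiong and Dubin (2010) aligned the measurements by binning, and Şentürk et al. (2013) used smoothed covariance functions in varying-coefficient models. Cao et al. (2015) introduced kernel weighted estimating equations, which were extended by Cao et al. (2016) and Chen and Cao (2017). Sun et al. (2023) treated mixed covariates, and Liu et al. (2023) their varying-coefficient version.

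The two-step estimator of Sun et al. (2023, Theorems 2–4) has rate $n^{1/2}$ for the synchronous coefficients, provided the two sets of covariates are uncorrelated. Its rate for the asynchronous coefficients is $(nh)^{1/2}$ with $nh^5\to0$. For correlated covariates, their Theorem 5 gives the slower rate for all coefficients, and they conjectured that an FWL strategy would also lose the parametric rate. The closest root-$n$ result known to us is that of Chang et al. (2023). It calibrates the covariate through an expansion in finitely many smooth principal components.

In this paper, we first apply the FWL projection to products of measurements taken at different visits. This gives root-$n$ inference for all coefficients, without uncorrelated covariates and without a model for the trajectories (Theorem 1). We then find the efficiency bound and attain it (Theorem 2). These results assume that the error is uncorrelated with the covariates at all times. Under the marginal model, which restricts only the current time, we give a different estimator with rate $(n/\log n)^{1/2}$ (Theorem 3). We prove that the logarithm is necessary, and so are repeated measurements (Theorem 4).

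Several ingredients come from earlier work. Pooling within-subject products is standard for sparse functional data (Yao et al., 2005; Yan and Yao, 2026). Griliches and Hausman (1986) used measurements at other times as instruments, Angrist and Krueger (1992) combined moments from two samples, and Donald and Newey (1994) studied partialling out by series. Our use of many moment conditions follows Carrasco and Florens (2000, 2014), and the efficiency bound has the form found by Chamberlain (1992). The telescoping sum in Section 3 borrows the idea of multilevel Monte Carlo (Giles, 2008).

Section 2 develops the root-$n$ estimators, and Section 3 treats the marginal model and the lower bounds. Section 4 concludes. The proofs are in the Appendix.

## 2 Estimation and inference at the parametric rate

### 2.1 Model and moment restrictions

We observe $n$ independent and identically distributed subjects following
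$$Y(t)=\alpha+X(t)^T\beta+Z(t)^T\gamma+\epsilon(t),\qquad 0\le t\le1,\tag{1}$$
where $X(t)\in\mathbb R^p$ and $Z(t)\in\mathbb R^q$. Write $W=(W_0,\dots,W_{p+q})^T=(1,X^T,Z^T)^T$ and $\theta=(\alpha,\beta^T,\gamma^T)^T$, with true value $\theta_0$.

We record $(Y,X)$ at *response visits* $T_1,\dots,T_M$ and $Z$ at *covariate visits* $S_1,\dots,S_L$. These times form the design $D$. A visit $v$ has time $t_v$ and label $\ell_v$, equal to 1 for a response visit and 0 otherwise. The recorded values $Y_v,X_v,Z_v$ may contain additive measurement errors. We assume the following.

(A1) $D$ is independent of $(X,Z,\epsilon)$, and $M+L\le m_0$ for a constant $m_0$. Given $(M,L)$, the visit times have a bounded joint density. The measurement errors, which may be zero, are centered, independent across visits and independent of the processes and visit times. Their law depends only on the label. The processes and errors have uniformly bounded fourth moments.

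(A2) $E\{\epsilon(t)W(u)\}=0$ for all $t$ and $u$.

The bound $m_0$ can be enforced by treating subjects with more visits as having none. Condition (A2) is uncorrelatedness of processes. For $Z$, this is the form used in the proofs of Theorems 4 and 5 of Sun et al. (2023). We drop it in Section 3.

Define
$$H_v(\theta)=\begin{cases}Y_v-\alpha-X_v^T\beta,&\ell_v=1,\\ Z_v^T\gamma,&\ell_v=0.\end{cases}$$
At $\theta_0$, both expressions are noisy measurements of $Z(t_v)^T\gamma_0$. To compare them, we convert each subject's data into *records* $r$, each with a location $x_r$ and a value $Q_r(\theta)$.

* Stratum $0$ has one record for each visit $v$, with location $t_v$ and value $H_v(\theta)$.
* Stratum $k$, $1\le k\le p+q$, has one record for each ordered pair of distinct visits $(v',v)$ such that $W_k$ is recorded at $v'$. Its location is $(t_{v'},t_v)$ and its value is $W_{k,v'}H_v(\theta)$.

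In both cases put $\ell_r=\ell_v$. Locations lie in the disjoint union $\mathcal X$ of one unit interval or square per stratum, so a location determines its stratum.

Let $R(x)$ equal $E\{W(t)\}$ at $t$ in stratum $0$, and $E\{W_k(u)W(t)\}$ at $(u,t)$ in stratum $k$. Let $R_Z$ be $R$ with its first $1+p$ coordinates set to zero. Conditions (A1) and (A2) give
$$E\{Q_r(\theta)\mid D\}=R_Z(x_r)^T\theta+\ell_rR(x_r)^T(\theta_0-\theta).\tag{2}$$
Thus, at $\theta_0$, the label has no effect once the location is accounted for. We write $\nu(x_r)=E\{Q_r(\theta_0)\mid D\}$ and $e_r=Q_r(\theta_0)-\nu(x_r)$.

### 2.2 A partialling-out approach

We remove the first term of (2) by projection. Divide each stratum into intervals or squares of side $h$, where $1/h$ is an integer. A *weight* $\psi$ assigns to each record a number $\psi_r$ that is a measurable function of $(D,r)$.

In each cell $c$, pool the $N_c$ records of all subjects and regress $\psi$ on the affine functions of location by least squares. Keep the cell if all leverages are at most $9/N_c$. Let $\hat\psi_{ir}$ be the residual for record $r$ of subject $i$ if its cell is kept, and zero otherwise. Define
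$$U_\psi(\theta)=n^{-1}\sum_{i=1}^n\sum_r\hat\psi_{ir}Q_{ir}(\theta).$$

Let $f_1,f_2,\dots$ be functions bounded by one whose span is dense in $L^2(\mathcal X)$, such as the cosine bases of the strata. Put $\psi_{j,r}=\ell_rf_j(x_r)$. We minimize $\sum_{j\le n}j^{-2}U_{\psi_j}(\theta)^2$. With $\hat A_j=-\partial U_{\psi_j}/\partial\theta$, which does not depend on $\theta$, the solution is
$$\hat\theta=\hat A^{-1}\sum_{j\le n}j^{-2}\hat A_jU_{\psi_j}(0),\qquad \hat A=\sum_{j\le n}j^{-2}\hat A_j\hat A_j^T.$$
For variance estimation, let $\hat e_{ir}$ be the residuals of $Q_{ir}(\hat\theta)$ from the same cellwise regressions, and put
$$\hat\Sigma=n^{-1}\sum_i\Big(\sum_{j\le n}j^{-2}\hat A_j\sum_r\hat\psi_{j,ir}\hat e_{ir}\Big)^{\otimes2}.$$

Call a bounded function on $[0,1]$ or $[0,1]^2$ *$a$-regular* if its $L^1$ distance from the cellwise affine functions is $O(h^a)$. Let $\lambda_0$ and $\lambda_1$ be the intensities on $\mathcal X$ of the records with labels 0 and 1. Put $\lambda=\lambda_0+\lambda_1$, $\pi=\lambda_1/\lambda$ and $\omega=\lambda_0\lambda_1/\lambda$, with $0/0=0$. Three more conditions are needed.

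(A3) The entries of $E\{Z(t)\}$ and $E\{W(u)Z(t)^T\}$ are $a$-regular for some $a\in(1,2]$.

(A4) $\int_{\mathcal X}R(x)R(x)^T\omega(x)\,dx$ is positive definite.

(A5) $nh^2\to\infty$ and $nh^{2a}\to0$.

Condition (A3) holds with $a=2$ for twice continuously differentiable moments. It also covers nondifferentiable trajectories. Taylor expansion away from the diagonal shows that $e^{-|u-t|}$ is 2-regular, and that $e^{-|u-t|^\kappa}$ is $(1+\kappa)$-regular for $0<\kappa<1$. The choice $1/h=\lceil\sqrt n/\log n\rceil$ satisfies (A5) for every $a>1$. When visits are repeated, (A4) follows from the usual rank condition.

**Proposition 1.** *Suppose that $E\{W(u)W(t)^T\}$ is continuous and that $\int_{\mathbb T}E\{W(t)W(t)^T\}dt$ is positive definite for an interval $\mathbb T$. Suppose that the intensities of response–response, response–covariate and covariate–covariate pairs are positive almost everywhere on $\{(u,t)\in\mathbb T^2:|u-t|<b\}$ for some $b>0$. Then (A4) holds.*

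Our main result is the following.

**Theorem 1.** *Under (A1)–(A5),*
$$\sqrt n(\hat\theta-\theta_0)\overset d\to N(0,A^{-1}\Sigma A^{-1}),$$
*where $A_j=\int f_jR\,\omega\,dx$, $F=\sum_{j\ge1}j^{-2}A_jf_j$,*
$$A=\sum_{j\ge1}j^{-2}A_jA_j^T,\qquad \Sigma=E\Big[\sum_r\{\ell_r-\pi(x_r)\}F(x_r)e_r\Big]^{\otimes2}.$$
*The matrix $A$ is nonsingular, and $\hat A^{-1}\hat\Sigma\hat A^{-1}$ is consistent for the limiting variance.*

No condition is placed on the correlation between $X$ and $Z$, and the visit intensities need not be continuous. The gain over kernel weighting has a simple source. Kernel weighting uses only subjects who have two nearly simultaneous visits. Here records from different subjects are compared, so a fixed proportion of the sample contributes.

### 2.3 An efficient two-step method

To use all information in the first two moments, we enlarge the set of records. Let $\mathbf m$ be the vector of distinct monomials of degree one or two in a subject's recorded values. We add two kinds of record.

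(i) For visits with $t_{v'}<t_v$ that are not both response visits, we add the value $H_{v'}(\theta)H_v(\theta)$ at location $(t_{v'},t_v)$. These records form one new stratum.

(ii) We add each entry of $\mathbf m$, located at its time or its increasing pair of times. Its stratum is given by the names of its factors in time order and by whether they come from one visit.

For all these records, $E\{Q_r(\theta_0)\mid D\}$ is still a function $\nu(x_r)$ of location. We extend $\mathcal X$, $\lambda$, $e_r$ and $\hat e_{ir}$ accordingly.

Let $\mathcal H$ be the Hilbert space of weights with squared norm $E\sum_r\psi_r^2$. Take weights $\phi_1,\phi_2,\dots$ bounded by one with dense span in $\mathcal H$. Monomials in the visit times, multiplied by indicators of the values of $(M,L,r)$, serve for every design. Put $\phi=(\phi_1,\dots,\phi_J)^T$ and
$$\hat\Lambda=-\frac{\partial U_\phi(\hat\theta)}{\partial\theta^T},\qquad \hat\Omega=n^{-1}\sum_i\Big(\sum_r\hat\phi_{ir}\hat e_{ir}\Big)^{\otimes2},\qquad \hat B=\hat\Lambda^T(\hat\Omega+J^{-1}I)^{-1}.$$
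The second-step estimator is
$$\hat\theta_e=\hat\theta+\hat{\mathcal I}^{-1}\hat B\,U_\phi(\hat\theta),\qquad\hat{\mathcal I}=\hat B\hat\Lambda.$$

We use two further conditions.

(A6) The processes and errors have uniformly bounded eighth moments. With $W^+=(W^T,\epsilon)^T$, the entries of $E\{W^+(u)W^+(t)^T\}$ and $E\{W^+(t)W^+(t)^T\}$ are $a$-regular. Moreover, $J\to\infty$ and $J^4\rho_n\to0$, where $\rho_n=(nh^2)^{-1/2}+n^{1/2}h^a$.

(A7) $\gamma_0\ne0$, and the eigenvalues of $V_D=\operatorname{Var}(\mathbf m\mid D)$ are bounded away from zero.

With the bandwidth above, one may take $J=\lceil(\log n)^{1/5}\rceil$. The eigenvalue condition holds if the measurement errors are nonsingular Gaussian. Indeed, the variance of $\mathbf m$ given the error-free values is then positive definite and continuous in those values, which lie in a fixed ball with probability at least $1/2$.

Let $\xi=(X^T,Z^T)^T$. The nuisance parameter is $\zeta=(\mu,\Gamma,C_\epsilon)$, where $\mu(t)=E\xi(t)$, $\Gamma(u,t)=E\{\xi(u)\xi(t)^T\}$ and $C_\epsilon(u,t)=E\{\epsilon(u)\epsilon(t)\}$. For fixed error laws, $\bar{\mathbf m}=E(\mathbf m\mid D)$ is polynomial in $\theta$ and affine in $\zeta$. Let $\dot{\mathbf m}$ be its derivative in the direction $(\dot\theta,\dot\zeta)$, and define $\mathcal I$ by
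$$\dot\theta^T\mathcal I\dot\theta=\inf_{\dot\zeta}E(\dot{\mathbf m}^TV_D^{-1}\dot{\mathbf m}).\tag{3}$$
The infimum is over continuous directions with $\dot\Gamma(u,t)=\dot\Gamma(t,u)^T$ and $\dot C_\epsilon$ symmetric.

**Theorem 2.** *Assume (A1)–(A7).*

*(a) The matrix $\mathcal I$ is nonsingular, $\hat{\mathcal I}\overset p\to\mathcal I$, and*
$$\sqrt n(\hat\theta_e-\theta_0)\overset d\to N(0,\mathcal I^{-1}),\qquad \mathcal I^{-1}\preceq A^{-1}\Sigma A^{-1}.$$

*(b) Suppose also that the measurement errors are Gaussian and that $\xi$ and $\epsilon$ are independent Gaussian processes with continuous means and covariances. Suppose that their reproducing kernel Hilbert spaces are uniformly dense in the continuous functions. Then the limit law of every regular estimator is a convolution of $N(0,\mathcal I^{-1})$ with another law. This holds even if Gaussianity, the design law and the error laws are known.*

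Independent Ornstein–Uhlenbeck processes satisfy the density condition in (b). The estimator itself uses none of the extra knowledge allowed there.

## 3 Estimation and inference under the marginal model

### 3.1 A telescoping approach

Condition (A2) can fail when the response affects later covariates (Pepe and Anderson, 1994). We now assume only that $E\{\epsilon(t)W(t)\}=0$ for each $t$, so (2) is unavailable. Put $W(t,s)=\{1,X(t)^T,Z(s)^T\}^T$ and
$$g(t,s;\theta)=W(t,s)\{Y(t)-W(t,s)^T\theta\},$$
where $Y(t)$ stands for the recorded response.

Kernel weighting averages $g$ over pairs with $|s-t|\le b$, and has variance of order $1/(nb)$. We instead start from a fixed window and estimate the change caused by each halving of it. At width $b$, this uses about $nb^2$ triples of visits. For smooth $Z$, each triple supplies a difference with variance of order $b^2$. Every halving therefore adds variance of order only $1/n$.

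Fix an interval $\mathbb T$ and constants $b_0,K>0$. The conditions are as follows.

(A8) $E\{\epsilon(t)W(t)\}=0$ for each $t$, and $|\theta_0|\le K$. The covariates are recorded without error, the fourth moments in (A1) are at most $K$, and $E|Z(s)-Z(s')|^4\le K|s-s'|^4$.

(A9) The entries of $E\{W(t,s)W(t,s)^T\}$ and $E\{W(t,s)Y(t)\}$ have $C^2$ norm at most $K$. Moreover, $\tilde A=|\mathbb T|^{-1}\int_{\mathbb T}E\{W(t)W(t)^T\}dt\succeq K^{-1}I$.

(A10) The intensity of the pairs $(T,S-T)$ is bounded away from zero on $\mathbb T\times[-b_0,b_0]$. The intensity $\lambda_3$ of the triples $(T,S-T,S'-T)$ is bounded away from zero on $\mathbb T\times[-b_0,b_0]^2$. Here $T$ is a response visit and $S,S'$ are distinct covariate visits.

One response visit and two covariate visits per subject are enough for (A10). For a fixed design law, let $\mathcal P_K$ be the class of laws satisfying (1), (A1), (A8) and (A9).

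Put $k_n=\lceil(\log_2n)/4\rceil$, $b_j=2^{-j}b_0$ and $\mathbb A_j=\{x:b_j/2<|x|\le b_j\}$. Define
$$\mathbb B_0=\mathbb T\times\mathbb A_0,\qquad \mathbb B_j=\mathbb T\times\mathbb A_{j-1}\times\mathbb A_j\quad(1\le j\le k_n).$$
A pair located in $\mathbb B_0$ gives a record with value $g(T,S;\theta)$. A triple located in $\mathbb B_j$ gives a record with value $g(T,S';\theta)-g(T,S;\theta)$.

Divide each of $\mathbb T$, $[-b_0,0]$ and $[0,b_0]$ into $1/h=2^{\lceil0.3\log_2n\rceil}$ equal parts. For large $n$, every $\mathbb B_j$ is a union of product cells. Fit an affine function to the values in each cell by least squares. Average the fitted function over each $\mathbb B_j$ with respect to Lebesgue measure, and let $\tilde U(\theta)$ be the sum of these $k_n+1$ averages. The estimator $\tilde\theta$ solves the linear equation $\tilde U(\theta)=0$.

**Theorem 3.** *Assume (A1) and (A8)–(A10).*

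*(a) Uniformly over $\mathcal P_K$, $\tilde\theta-\theta_0=O_p\{(\log n/n)^{1/2}\}$.*

*(b) Suppose also that $\lambda_3$ is continuous, that sixth moments are uniformly bounded, and that $Z$ is continuously differentiable in $L^6$. Let $\dot g(t)=\partial_sg(t,s;\theta_0)|_{s=t}$. Then*
$$\sqrt{n/k_n}\,(\tilde\theta-\theta_0)\overset d\to N(0,\tilde A^{-1}\tilde\Sigma\tilde A^{-1}),\qquad \tilde\Sigma=\frac{35}{24|\mathbb T|^2}\int_{\mathbb T}\frac{\operatorname{Var}\{\dot g(t)\}}{\lambda_3(t,0,0)}\,dt.$$

### 3.2 Lower bounds

The next theorem shows what is lost without (A2), and what is lost without repeated measurements.

**Theorem 4.** *Let $p,q\ge1$, fix a design law satisfying (A1), and let $K$ be sufficiently large. Let $\vartheta$ be any coordinate of $\beta$ or $\gamma$. There is $c>0$ such that, for all large $n$ and all estimators $\check\vartheta$, the following hold.*

*(a) $\sup_{P\in\mathcal P_K}P\{|\check\vartheta-\vartheta|\ge c(\log n/n)^{1/2}\}\ge c$.*

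*(b) If $L\le1$ almost surely, then $\sup_PP\{|\check\vartheta-\vartheta|\ge cn^{-2/5}\}\ge c$, where the supremum is over the laws in $\mathcal P_K$ that also satisfy (A2).*

Theorems 3(a) and 4(a) identify the minimax rate of the marginal model, including the logarithm. The results also answer the conjecture of Sun et al. (2023) on correlated covariates. A slower rate for $\beta$ is unavoidable in the two settings of Theorem 4, but under the conditions of Theorem 1 an FWL strategy keeps the parametric rate.

## 4 Concluding remarks

The rate $n^{2/5}$ is the limit for studies that measure the asynchronous covariate once. With repeated visits it improves to $n^{1/2}$ under (A2), and to $(n/\log n)^{1/2}$ under the marginal model.

The results have limits. All of them require noninformative visit times. Theorem 2 needs (A7), which can fail for error-free measurements at arbitrarily close times, and its optimality is proved only at Gaussian laws. Theorem 3 needs a smooth covariate recorded without error. Theorem 1 has neither of the last two restrictions. Our conclusions are asymptotic, and we have not studied finite-sample performance.

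## A Proofs of main results

Throughout, $C$ is a generic constant, $\mathcal D=(D_1,\dots,D_n)$, and $\|z\|_n^2=n^{-1}\sum_{i,r}|z_{ir}|^2$. Subjects are independent and have a bounded number of records. Hence, for $\mathcal D$-measurable numbers $c_{ir}$ and conditionally centered record variables $e_{ir}$,
$$E\Big\{\Big|\sum_{i,r}c_{ir}e_{ir}\Big|^2\Bigm|\mathcal D\Big\}\le C\sum_{i,r}c_{ir}^2E(|e_{ir}|^2\mid\mathcal D).\tag{A.1}$$

### A.1 Two lemmas

This subsection applies to the records of both Sections 2.1 and 2.3. Let $\Pi$ be the orthogonal projection in $\mathcal H$ onto the functions of location. Then $(\Pi\psi)\lambda$ is the density of the measure $E\sum_r\psi_r1(x_r\in\cdot)$, and $|\Pi\psi|\le\|\psi\|_\infty$. Put
$$\psi^\circ=\psi-\Pi\psi,\qquad w_r=-\partial Q_r(\theta_0)/\partial\theta,\qquad \bar w_r=E(w_r\mid D),$$
$$G_\psi=\sum_r\psi^\circ_re_r,\qquad A_\psi=E\sum_r\psi_r^\circ w_r.$$

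**Lemma 1.** *Assume (A1) and (A5), and let $\|\psi\|_\infty\le1$.*

*(a) $|\hat\psi_{ir}|\le4$.*

*(b) $E\|\hat\psi-\psi^\circ\|_n^2\to0$.*

*(c) If $f$ is $a$-regular on each stratum, then $n^{-1}\sum_{i,r}\hat\psi_{ir}f(x_{ir})=O_p(h^a)$, uniformly in $\psi$.*

*Proof.* In a kept cell, the Cauchy–Schwarz inequality bounds each fitted value by $(9/N_c)^{1/2}N_c^{1/2}=3$. This proves (a).

For (c), take a cellwise affine $f_h$ with $\int|f-f_h|=O(h^a)$. The residuals are orthogonal to $f_h$, so the sum is at most $4n^{-1}\sum|f-f_h|(x_{ir})$ in absolute value. This bound has mean $O(h^a)$ because $\lambda$ is bounded.

For (b), let $z$ be the basis of affine functions on a cell $c$ consisting of 1 and the coordinates standardized under the uniform law on $c$. It is orthonormal, and $|z|^2\le7$. Put
$$M_c=(n|c|)^{-1}\sum_{x_{ir}\in c}z(x_{ir})z(x_{ir})^T,\qquad u_c=(n|c|)^{-1}\sum_{x_{ir}\in c}z(x_{ir})\psi_{ir}.$$
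Their entries have variance at most $C/(n|c|)\to0$. Let $c(x)$ be the cell containing $x$. By the Lebesgue differentiation theorem, for almost every $x$,
$$M_{c(x)}\overset p\to\lambda(x)I,\qquad u_{c(x)}\overset p\to\lambda(x)\Pi\psi(x)(1,0,\dots,0)^T.$$
If also $\lambda(x)>0$, then $N_{c(x)}$ times the largest leverage is at most $7+o_p(1)$. So the cell is kept with probability tending to one, and the fitted function converges to $\Pi\psi(x)$ uniformly on it.

Let $p_h$ be the cellwise Lebesgue average of $\Pi\psi$, so that $p_h\to\Pi\psi$ almost everywhere. Let $\delta_c$ be the maximum of $|\hat\psi_{ir}-\psi_{ir}+p_h(x_{ir})|$ over the records in $c$, or zero if there are none. Then $\delta_c\le6$, and $\delta_{c(x)}\overset p\to0$ for almost every $x$ with $\lambda(x)>0$. We have
$$E\|\hat\psi-\psi^\circ\|_n^2\le2\int E\Big\{\frac{N_{c(x)}}{n|c(x)|}\delta_{c(x)}^2\Big\}dx+2\int(p_h-\Pi\psi)^2\lambda\,dx.$$
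The ratio $N_{c(x)}/(n|c(x)|)$ is bounded in $L^2$ uniformly in $x$, and its mean tends to $\lambda(x)$ almost everywhere. Both integrands are therefore bounded and tend to zero almost everywhere. ∎

**Lemma 2.** *Assume (A1), (A2) and (A5). If $\nu$ is $a$-regular and $\hat\theta-\theta_0=O_p(n^{-1/2})$, then, uniformly over $\|\psi\|_\infty\le1$,*
$$n^{-1}\sum_i\Big\{\sum_r\hat\psi_{ir}(\hat e_{ir}-e_{ir})\Big\}^2=O_p(\rho_n^2).$$

*Proof.* By Lemma 1(a), it suffices to bound $\|\hat e-e\|_n^2$ with all arrays restricted to the kept cells. If $P$ is the least squares projection, then
$$\hat e-e=-Pe+(I-P)\nu+(I-P)\{Q(\hat\theta)-Q(\theta_0)\}.$$
Applying (A.1) to each row of $P$ gives $E(\|Pe\|_n^2\mid\mathcal D)\le C\operatorname{rank}(P)/n\le C/(nh^2)$. Next, $\|(I-P)\nu\|_n^2=n^{-1}\sum\hat\nu_{ir}\nu(x_{ir})=O_p(h^a)$ by Lemma 1(c). The last term has squared norm $O_p(n^{-1})$, since $Q$ is a polynomial in $\theta$ with square integrable coefficients. All three orders are $O(\rho_n^2)$. ∎

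### A.2 Proof of Proposition 1

The assumptions give $\omega>0$ almost everywhere on $\mathbb T$ in stratum $0$, and almost everywhere on the stated band in the other strata. Suppose that $\int(R^Ty)^2\omega=0$. By continuity, $E\{W(u)W(t)^T\}y=0$ throughout the band. Setting $u=t$ and integrating over $\mathbb T$ gives $y=0$. ∎

### A.3 Proof of Theorem 1

We have $\psi_{j,r}^\circ=\{\ell_r-\pi(x_r)\}f_j(x_r)$. By (2), $\bar w_r=\ell_rR(x_r)-R_Z(x_r)$. Hence
$$A_{\psi_j}=\int f_jR(1-\pi)\lambda_1\,dx=A_j.$$
If $y^TAy=0$, then $y^TR\omega$ is orthogonal to every $f_j$ and so vanishes almost everywhere. By (A4), $y=0$. Thus $A$ is nonsingular.

The function $\nu=R_Z^T\theta_0$ is $a$-regular by (A3). Lemma 1(c) gives, uniformly in $j$,
$$\sqrt n\,U_{\psi_j}(\theta_0)=n^{-1/2}\sum_iG_{\psi_j,i}+\Delta_j+O_p(n^{1/2}h^a),$$
where $\Delta_j=n^{-1/2}\sum_{i,r}(\hat\psi_{j,ir}-\psi^\circ_{j,ir})e_{ir}$. By (A.1) and the Cauchy–Schwarz inequality,
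$$E\Delta_j^2+E|\hat A_j-A_j|^2\le C\{E\|\hat\psi_j-\psi_j^\circ\|_n^2+n^{-1}\}.\tag{A.2}$$
The right side is bounded uniformly in $j$ and tends to zero for each $j$. Dominated convergence with the summable factors $j^{-2}$ gives $\hat A\overset p\to A$ and
$$\sqrt n\,\hat A(\hat\theta-\theta_0)=\sum_{j\le n}j^{-2}\hat A_j\sqrt n\,U_{\psi_j}(\theta_0)=n^{-1/2}\sum_i\sum_{j\ge1}j^{-2}A_jG_{\psi_j,i}+o_p(1).$$
The summands over $i$ are independent and identically distributed with mean zero and variance $\Sigma$. The central limit theorem gives the stated limit.

In $\hat\Sigma$, replace $\hat e$ by $e$, then $\hat\psi_j$ by $\psi_j^\circ$, and then $\hat A_j$ by $A_j$. By Minkowski's inequality, Lemmas 1 and 2 and (A.2), each replacement changes the subject-level vectors by $o_p(1)$ in empirical mean square. So does adding the terms $j>n$. The law of large numbers now gives $\hat\Sigma\overset p\to\Sigma$. ∎

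### A.4 Proof of Theorem 2

**Step 1: scores.** Let $\mathcal Q=\{b(D)^T(\mathbf m-\bar{\mathbf m}):E|b|^2<\infty\}$. The eigenvalues of $V_D$ are bounded above and below. Hence $\mathcal Q$ is closed in $L^2$, and on it $Es^2$ is comparable to $E|E(s\mathbf m\mid D)|^2$. Define
$$s(\dot\theta,\dot\zeta)=\dot{\mathbf m}^TV_D^{-1}(\mathbf m-\bar{\mathbf m})=\dot\theta^Ts_\theta+s(0,\dot\zeta).$$
This is the unique element $s$ of $\mathcal Q$ with $E(s\mathbf m\mid D)=\dot{\mathbf m}$.

Each $Q_r(\theta)$ is affine in $\mathbf m$. Substituting $\bar{\mathbf m}(\theta,\zeta)$ for $\mathbf m$ gives a function $\nu(x_r;\theta,\zeta)$ of location, identically in $(\theta,\zeta)$. Differentiating this identity gives
$$E\{s(\dot\theta,\dot\zeta)e_r\mid D\}=\bar w_r^T\dot\theta+\dot\nu(x_r).\tag{A.3}$$
Here $\dot\nu$ is a linear combination of constants and entries of $\zeta$ and $\dot\zeta$. By (A6), $\nu$ is $a$-regular, and so is $\dot\nu$ when $\dot\zeta$ is polynomial. Equation (A.3) implies
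$$E\{s(\dot\theta,\dot\zeta)G_\psi\}=A_\psi^T\dot\theta,\qquad\psi\in\mathcal H.$$
Therefore the closure $\mathcal N$ of the nuisance scores $s(0,\dot\zeta)$ is orthogonal to the closure $\mathcal K$ of $\{G_\psi:\psi\in\mathcal H\}$.

**Step 2: $\mathcal Q=\mathcal K\oplus\mathcal N$.** Let $s\in\mathcal Q$ be orthogonal to $\mathcal K$. The weight $E\{sQ_r(\theta_0)\mid D\}$ is then orthogonal to every $\psi^\circ$, so it is a function of $x_r$.

Replace $Y$ by $H=Y-\alpha_0-X^T\beta_0$. Since $\gamma_0\ne0$, we may also change basis so that $Z_1=Z^T\gamma_0$. These are invertible affine changes within visits. By the records (ii), for each monomial $P$ in the new variables, $E(sP\mid D)$ depends only on the names and times of its factors.

Now $H(t)=Z_1(t)+\epsilon(t)$. Up to constants due to measurement error, the conditional mean of a monomial with two factors $H$ is a value of $\Gamma_H=\Gamma_{Z_1Z_1}+C_\epsilon$. For any other monomial, it is a value of $\mu$ or $\Gamma$, found by reading $H$ as $Z_1$. Allowing for the symmetry of $\Gamma$, differently named monomials refer to the same value only within the following groups:

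* $H(t)$ and $Z_1(t)$;
* $\xi_k(u)H(t)$ and $\xi_k(u)Z_1(t)$, for $\xi_k\ne Z_1$ and $u\ne t$;
* $Z_1(u)Z_1(t)$, $Z_1(u)H(t)$ and $H(u)Z_1(t)$, for $u<t$.

Within each group, $E(sP\mid D)$ is one common function of the times. This follows, respectively, from stratum $0$, from linear combinations of strata $1,\dots,p+q$, and from the records (i).

Let $\mathcal E$ index the values of $(\mu,\Gamma,\Gamma_H)$, with symmetric values identified. It is a compact metric space. We have shown that there is a measurable function $\delta$ on $\mathcal E$ such that $E(sP\mid D)$ equals $\delta$ at the index of $P$. This function is square integrable under the expected counting measure of the indices, which is a finite Borel measure. It is therefore an $L^2$ limit of continuous functions on $\mathcal E$. These correspond exactly to the admissible directions $\dot\zeta$. The norm comparison in Step 1 gives $s\in\mathcal N$, proving the decomposition.

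Let $s^*$ be the projection of $s_\theta$ onto $\mathcal K$. By (3) and the decomposition,
$$\mathcal I=E(s^*s^{*T}),\qquad A_\psi=E(s^*G_\psi).$$
The influence function $\varphi_1$ of $\hat\theta$ thus satisfies $E(\varphi_1s^{*T})=I$. Hence $\mathcal I$ is nonsingular, and the Cauchy–Schwarz inequality gives $\mathcal I^{-1}\preceq A^{-1}\Sigma A^{-1}$.

**Step 3: expansion.** Put $G_i=\sum_r\hat\phi_{ir}e_{ir}$ and $\Xi=n^{-1/2}\sum_iG_i$. Define
$$\bar\Lambda=n^{-1}\sum_{i,r}\hat\phi_{ir}\bar w_{ir}^T,\qquad\bar\Omega=\operatorname{Var}(\Xi\mid\mathcal D),$$
and form $\bar B$ and $\bar{\mathcal I}$ from them as in Section 2.3. These four matrices are $\mathcal D$-measurable. Lemmas 1 and 2, inequality (A.1), the eighth moment bound and Theorem 1 give
$$\|\bar\Lambda\|+|\Xi|=O_p(J^{1/2}),\qquad\|\hat\Lambda-\bar\Lambda\|=O_p(J^{1/2}\rho_n),\qquad\|\hat\Omega-\bar\Omega\|=O_p(J\rho_n).$$
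Since $Q_r$ is at most quadratic in $\theta$, they also give
$$\sqrt n\,U_\phi(\hat\theta)=\Xi-\hat\Lambda\sqrt n(\hat\theta-\theta_0)+O_p(J^{1/2}\rho_n).$$
The regularized inverses have norm at most $J$. Hence $\|\bar B\|=O_p(J^{3/2})$ and $\|\hat B-\bar B\|=O_p(J^{7/2}\rho_n)$. As $J^4\rho_n\to0$,
$$\hat{\mathcal I}=\bar{\mathcal I}+o_p(1),\qquad\sqrt n\{\hat{\mathcal I}(\hat\theta-\theta_0)+\hat BU_\phi(\hat\theta)\}=\bar B\,\Xi+o_p(1).\tag{A.4}$$

Take a fixed matrix $B$ with $1+p+q$ rows and $k$ columns. Put $G=B(G_{\phi_1},\dots,G_{\phi_k})^T$, and pad $B$ with zeros to $J$ columns. Expanding $(B-\bar B)(\bar\Omega+J^{-1}I)(B-\bar B)^T\succeq0$ gives
$$\bar{\mathcal I}\succeq B\bar\Lambda+(B\bar\Lambda)^T-B\bar\Omega B^T-J^{-1}BB^T.$$
By Lemma 1(b), the right side converges in probability to $\mathcal I-E(G-s^*)^{\otimes2}$. The coordinates of $s^*$ lie in $\mathcal K$, so the last expectation can be made arbitrarily small. Consequently, $\bar{\mathcal I}$ is invertible with probability tending to one, and
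$$\bar{\mathcal I}^{-1}\preceq\mathcal I^{-1}+o_p(1)I.\tag{A.5}$$
By (A.4), $\sqrt n(\hat\theta_e-\theta_0)=N_n+o_p(1)$, where $N_n=\bar{\mathcal I}^{-1}\bar B\,\Xi$. Given $\mathcal D$, $N_n$ has mean zero and variance at most $\bar{\mathcal I}^{-1}$.

**Step 4: the limit.** Put $\varphi=\mathcal I^{-1}s^*$ and fix $\varepsilon>0$. Polynomial directions are dense. We can therefore subtract their nuisance scores from $s_\theta$ to obtain $s'$ such that $\varphi'=\mathcal I^{-1}s'$ satisfies $E|\varphi'-\varphi|^2\le\varepsilon$. By orthogonality, $E|\varphi'|^2\le\operatorname{tr}\mathcal I^{-1}+\varepsilon$.

By (A.3) and Lemma 1(c),
$$E\Big(\Xi\,n^{-1/2}\sum_is_i'^T\Bigm|\mathcal D\Big)=\bar\Lambda+O_p(J^{1/2}h^a).$$
Put $N_n'=n^{-1/2}\sum_i\varphi_i'$. Then $E(N_nN_n'^T\mid\mathcal D)=\mathcal I^{-1}+O_p(J^2h^a)$, and so
$$0\le E(|N_n-N_n'|^2\mid\mathcal D)\le\operatorname{tr}\bar{\mathcal I}^{-1}-\operatorname{tr}\mathcal I^{-1}+\varepsilon+o_p(1).$$
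Since $\varepsilon$ is arbitrary, this and (A.5) imply $\bar{\mathcal I}^{-1}\overset p\to\mathcal I^{-1}$ and $N_n=n^{-1/2}\sum_i\varphi_i+o_p(1)$. This proves (a).

**Step 5: the Gaussian bound.** Suppose that $f$ lies in the reproducing kernel Hilbert space of a covariance $C_0$. Then $\|f\|^2C_0(u,t)-f(u)f(t)^T$ is nonnegative definite. For a finite signed sum of such products, $C_0+\tau\sum_k\pm f_k(u)f_k(t)^T$ is therefore a covariance for small $|\tau|$. By the density assumption, the Stone–Weierstrass theorem and polarization, these sums are uniformly dense in the continuous symmetric kernels.

Perturb the covariances of $\xi$ and $\epsilon$ in this way, and perturb $\mu$ and $\theta$ linearly. This gives Gaussian submodels for a uniformly dense linear space of directions $(\dot\theta,\dot\zeta)$. Given $D$, the recorded vector is Gaussian, and its covariance is uniformly nonsingular by (A7). Each submodel is thus differentiable in quadratic mean. Its score $s$ lies in $\mathcal Q$ and satisfies $E(s\mathbf m\mid D)=\dot{\mathbf m}$, so it equals $s(\dot\theta,\dot\zeta)$.

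The efficient score relative to these submodels is therefore $s^*$. The convolution theorem states that the limit law of a regular estimator has as a factor the centered normal law whose variance is that of the efficient influence function (van der Vaart, 1998, Theorem 25.20). That variance is $\mathcal I^{-1}$, which proves (b). ∎

### A.5 Proof of Theorem 3

(a) Define $z$ and $M_c$ as in Lemma 1, now for the cells of Section 3.1. Then $\tilde U(\theta)=\sum_{i,r}\kappa_{ir}Q_{ir}(\theta)$, where $Q_{ir}$ is the value of the record and
$$\kappa_{ir}=(n|\mathbb B_j|)^{-1}\{M_c^{-1}z(x_{ir})\}_1,\qquad x_{ir}\in c\subset\mathbb B_j.$$
There are $O(n)$ cells, and $n|c|\ge n^{1/10}/C$. Bernstein's inequality and a union bound give $\max_c\|M_c-EM_c\|\overset p\to0$. By (A1) and (A10), the eigenvalues of $EM_c$ are bounded above and below. So, on an event that depends only on $\mathcal D$ and has probability tending to one, each $\mathbb B_j$ contains at most $Cn|\mathbb B_j|$ records, and they satisfy $|\kappa_{ir}|\le C/(n|\mathbb B_j|)$. We work on this event and take $\theta$ in a bounded set.

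Put $\Phi=Eg$. Least squares reproduces affine functions, so by (A9) each of the $k_n+1$ averages has conditional bias $O(h^2)$. Their targets telescope to the average of $\Phi(t,t+x;\theta)$ over $\mathbb T\times\mathbb A_{k_n}$. Since $\mathbb A_{k_n}$ is symmetric, Taylor expansion in $x$ and (A8) give
$$E\{\tilde U(\theta)\mid\mathcal D\}=\tilde A(\theta_0-\theta)+O(b_{k_n}^2+k_nh^2)=\tilde A(\theta_0-\theta)+O(n^{-1/2}).\tag{A.6}$$

Next,
$$|g(t,s';\theta)-g(t,s;\theta)|\le C|Z(s')-Z(s)|\{1+|Y(t)|+|X(t)|+|Z(s)|+|Z(s')|\}.$$
By (A8), a record in $\mathbb B_j$ has conditional second moment at most $Cb_j^2$. For $j\ge1$ we have $|\mathbb B_j|=2|\mathbb T|b_j^2$. Hence (A.1) yields
$$\operatorname{tr}\operatorname{Var}\{\tilde U(\theta)\mid\mathcal D\}\le C\sum_{j=0}^{k_n}\frac{b_j^2}{n|\mathbb B_j|}\le\frac{Ck_n}n.$$

Apply these bounds at $\theta_0$ and at $\theta_0$ plus each coordinate vector. They show that $\tilde U(\theta_0)=O_p\{(k_n/n)^{1/2}\}$ and that the slope of $\tilde U$ converges to $-\tilde A$. All constants are uniform over $\mathcal P_K$, which proves (a).

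(b) Continuity of $\lambda_3$ gives $\kappa_{ir}=\{1+o_p(1)\}/\{n|\mathbb B_j|\lambda_3(x_{ir})\}$, uniformly over the triples. Let $e_r$ be the value $Q_r(\theta_0)$ centered given $D$. For a triple in $\mathbb B_j$, put $\eta_r=e_r/\{|\mathbb B_j|\lambda_3(x_r)\}$. The centered contribution of $\mathbb B_0$ is $O_p(n^{-1/2})$. By (A.1) and (A.6),
$$\tilde U(\theta_0)=n^{-1}\sum_i\sum_r\eta_{ir}+o_p\{(k_n/n)^{1/2}\}.$$

At location $(t,x,x')\in\mathbb B_j$, the conditional variance of $e_r$ is $(x'-x)^2[\operatorname{Var}\{\dot g(t)\}+o(1)]$, uniformly as $j\to\infty$. The average of $(x'-x)^2$ over $\mathbb A_{j-1}\times\mathbb A_j$ is $35b_j^2/12$. Therefore
$$E\sum_r\eta_r\eta_r^T=k_n\{\tilde\Sigma+o(1)\}.$$

We next bound the cross terms. Let $d_r$ be the diameter of the three times of record $r$. The conditional $L^3$ norm of $\eta_r$ is at most $C/b_j\le C/d_r$. Distinct records $r,r'$ use distinct sets of visits, so $r'$ has a visit that is not in $r$. Integrating $d_{r'}^{-1}$ over the time of that visit gives at most $C(1+|\log y|)$, where $y$ is the gap between the other two times of $r'$. Under Lebesgue measure, $d_r^{-1}\in L^{3/2}$ and $\log y\in L^3$. Hölder's inequality and (A1) show that the cross terms total $O(1)$.

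Finally,
$$E\Big|\sum_r\eta_r\Big|^3\le C\sum_j|\mathbb B_j|b_j^{-3}\le Cn^{1/4}=o(n^{1/2}k_n^{3/2}).$$
Lyapunov's theorem and the convergence of the slope complete the proof. ∎

### A.6 Proof of Theorem 4

We use the two-point bound: if $\mathrm{KL}(P_1^n,P_0^n)\le C$, then every test between these laws has an error probability of at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2). It thus suffices to find two admissible laws whose coefficients differ by the stated order and whose one-subject divergence is $O(1/n)$.

Take $p=q=1$. Further coordinates can be independent, time-constant standard normal variables with zero coefficients. In both constructions,
$$X(t)=\chi,\qquad Z(t)=\chi+\tilde Z(t),\qquad Y(t)=\gamma\tilde Z(t)+\epsilon(t).$$
Here $\chi$ is standard normal and independent of the centered Gaussian pair $(\tilde Z,\epsilon)$, and $\operatorname{Var}\tilde Z(t)=1$. Thus $\alpha=0$ and $\beta=-\gamma$, so separating $\gamma$ also separates $\beta$. The matrix $E\{W(t,s)W(t,s)^T\}$ is constant and positive definite. Responses are recorded with standard normal errors. We reveal $\chi$, which can only increase the divergence.

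**Part (a).** Let $\tilde Z$ be stationary on $\mathbb R$ with spectral density proportional to $(1+\varpi^2)^{-7/4}$. This density has a finite second moment, so the increment bound in (A8) holds. The squared norm of the reproducing kernel Hilbert space is a constant multiple of $\int|\hat f(\varpi)|^2(1+\varpi^2)^{7/4}d\varpi$. It is translation invariant, and
$$\|f(\cdot/\varrho)\|\le\varrho^{-5/4}\|f\|,\qquad0<\varrho\le1.\tag{A.7}$$
For $f$ in this space, let $\mathcal W(f)$ be the variable in the closed linear span of $\tilde Z$ with $E\{\mathcal W(f)\tilde Z(s)\}=f(s)$. Its variance is $\|f\|^2$.

Take a smooth even function $\varphi$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and to zero outside $(-1,1)$. Put
$$k=\lceil(\log_2n)/10\rceil,\qquad G(x)=\sum_{j=1}^k\varphi(2^jx),\qquad\tau=(nk)^{-1/2}.$$
By (A.7), $\|G\|^2\le Cn^{1/4}$.

Under $P_0$, let $Y=0$ and $\gamma=0$. Under $P_1$, let
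$$Y(t)=\tau\mathcal W\{G(\cdot-t)\},\qquad\gamma=\tau G(0)=(k/n)^{1/2}.$$
Then $\epsilon(t)=Y(t)-\gamma\tilde Z(t)$ is uncorrelated with $W(t)$. The cross moment $E\{Z(s)Y(t)\}=\tau G(s-t)$ has $C^2$ norm $O(\tau4^k)=o(1)$, and $\operatorname{Var}Y(t)=o(1)$. Both laws therefore belong to $\mathcal P_K$.

The design and covariates have the same law under $P_0$ and $P_1$. Given $D$, $\chi$ and the recorded covariates, the recorded responses are $N(0,I)$ under $P_0$. Under $P_1$ they are $N(\mathbf y,I+\Delta)$, where $\Delta\succeq0$ and $\operatorname{tr}\Delta\le m_0\tau^2\|G\|^2\le Cn^{-3/4}$. Thus
$$\mathrm{KL}(P_1,P_0)\le\tfrac12E|\mathbf y|^2+Cn^{-3/2}.\tag{A.8}$$

Condition on $(M,L)$ and fix a response visit $T$. The corresponding coordinate of $\mathbf y$ depends on $G$ only through its values at the points $x_l=S_l-T$. Its second moment given $D$ is therefore at most $\tau^2\|f\|^2$, for every $f$ that agrees with $G$ at those points. By (A.8), it suffices to construct such an $f$ with $E\|f\|^2\le Ck$.

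If necessary, add independent uniform points on $[0,1]$ so that there are at least three $x_l$. Order the points by $y_l=|x_l|$. By (A1), the three smallest values $y_1<y_2<y_3$ have a bounded joint density. Only two points satisfy $y_l<y_3$. We can therefore choose $\varrho\in\{y_3,y_3/2,y_3/4\}$ so that no $y_l$ lies in $(\varrho/2,\varrho)$.

Write $G=G_1+G_2$, where $G_1$ contains the terms with $2^{-j}>\varrho$. Let $l(x)=G_2(x_1)+\sigma(x-x_1)$ be the affine function that agrees with $G_2$ at $x_1$ and $x_2$. Define
$$f(x)=G_1(x)+l(x)\varphi(x/\varrho).$$
At points with $y_l\ge\varrho$, both $G_2$ and $\varphi(\cdot/\varrho)$ vanish. Any other point is $x_1$ or $x_2$, and $\varphi(\cdot/\varrho)=1$ there. So $f$ agrees with $G$ at every $x_l$.

Counting the nonzero terms gives $|G_2(x_1)|\le1+\log_2(y_3/y_1)$. The function $G_2$ is even, and $|G_2'(x)|\le C\min(2^k,1/|x|)$. Since $|x_2-x_1|\ge y_2-y_1$,
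$$|\sigma|\le C\min\Big\{2^k,\frac{\log(y_2/y_1)}{y_2-y_1}\Big\}\le C\min\Big\{2^k,\frac{1+\log(y_2/y_1)}{y_2}\Big\}.$$
Apply (A.7) to $\varphi(x)$ and $x\varphi(x)$. Using $\|G_1\|\le C\varrho^{-5/4}$ and $|x_1|\le4\varrho$, we obtain
$$\|f\|^2\le C\{1+\log(y_3/y_1)\}^2y_3^{-5/2}+C\sigma^2y_3^{-1/2}.$$

Integrate over $0<y_1<y_2<y_3\le1$. The first term contributes at most $C\int_0^1y_3^{-1/2}dy_3\le C$. Splitting at $y_2=2^{-k}$, the second contributes at most
$$C\Big(1+\int_{2^{-k}}^1\frac{dy_2}{y_2}\Big)\le Ck.$$
Hence $\mathrm{KL}(P_1,P_0)\le C/n$. The coefficients differ by $(k/n)^{1/2}$, which proves (a).

**Part (b).** Put $b=n^{-1/5}$ and $\delta=b^2$. Let $\kappa$ be a smooth correlation function supported in $[-1,1]$, and write $\kappa_b(u,t)=\kappa\{(u-t)/b\}$. Let $B$ be a centered Gaussian process with covariance $\kappa_b$, and let $\chi'$ be an independent standard normal variable.

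* Under $P_1$, let $\tilde Z=(1-\delta)^{1/2}\chi'+\delta^{1/2}B$, $\gamma=(1-\delta)^{-1}$ and $\epsilon=0$.
* Under $P_0$, let $\tilde Z=\chi'$ and $\gamma=1$. Let $\epsilon$ be independent of $\tilde Z$, with covariance $\delta(1-\delta)^{-1}+\delta(1-\delta)^{-2}\kappa_b$.

Both laws satisfy (A2). They belong to $\mathcal P_K$ because $\delta\kappa_b$ has bounded $C^2$ norm.

Under both laws, $Y$ has covariance $(1-\delta)^{-1}+\delta(1-\delta)^{-2}\kappa_b$. Thus subjects with $L=0$ contribute no divergence. When $L=1$, the covariance matrices of $\tilde Z(S_1)$ and the recorded responses differ only in the cross entries, by $\delta(1-\delta)^{-1}\kappa_b(S_1,T_j)$.

The matrix under $P_0$ dominates the covariance of $(\chi',\chi'+\varepsilon_1,\dots,\chi'+\varepsilon_M)$, where the $\varepsilon_j$ are the standard normal measurement errors. For large $n$, both matrices therefore have eigenvalues bounded away from zero. The conditional divergence is then at most a constant times the squared Frobenius norm of their difference. Consequently,
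$$\mathrm{KL}(P_1,P_0)\le C\delta^2E\sum_j1(L=1,\ |S_1-T_j|\le b)\le C\delta^2b=C/n.$$
The coefficients differ by at least $\delta=n^{-2/5}$, which proves (b). ∎
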